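\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ra}{\rangle}
\newcommand{\la}{\langle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Quantum versus Classical Learnability\\ with Small Success Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servedio and Gortler showed that quantum and classical membership queries
are polynomially equivalent for exact learning with success probability
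$2/3$. This paper asks what remains of the equivalence when the quantum
learner succeeds only with a small probability $p$. We give matching positive
and negative answers. If $T$ quantum queries identify a concept over
$\{0,1\}^n$ with probability $p$, then for every $\theta\in[0,1]$,
$p^{-\theta}\poly(n,T,\log\frac1p)$ classical queries identify it with
probability at least $\frac p8\, 2^{-(1-\theta)nT}$. Over a wide range of
parameters the exponent $(1-\theta)nT$ is optimal, including its leading
constant. In particular, the equivalence holds for inverse polynomial $p$ and
fails for every negligible $p$. There is then a class $C$, with $\log|C|$ an
arbitrarily large polynomial, which a polynomial-size quantum network learns
with probability $p$, while polynomially many classical queries succeed with
probability only $|C|^{-1+o(1)}$. The same construction gives a class which
is learnable with high probability from polynomially many quantum membership
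queries and a single quantum example, but for which any classical advice
replacing that example must have $(1-o(1))\log|C|$ bits.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In exact learning from membership queries, quantum and classical query
complexity are polynomially related no matter what is promised about the
oracle. Servedio and Gortler \cite{SG} proved that a class $C$ of Boolean
functions over $\{0,1\}^n$ which can be learned from $T$ quantum queries can
be learned from $O(nT^3)$ classical queries. Arunachalam et al.\ \cite{ACL}
saved a factor of $\log T$ for randomized learners, and Arunachalam, Gilani
and Mande \cite{AGM} recently showed that both bounds are tight. All of these
results concern learners which succeed with probability $2/3$.

A decision problem can be solved with probability $1/2$ by tossing a coin.
A learner, however, has $|C|$ possible answers, so there is a wide range
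between $2/3$ and the probability $1/|C|$ of a blind guess. The success
probability measures how much uncertainty about the target remains after the
queries; if the concept is a keyed function, it is the probability of
recovering the key. This suggests the following question. Suppose that a
quantum learner makes polynomially many queries and succeeds with probability
$p$. How well can a classical learner do with polynomially many queries? Can
it always succeed with probability $\Omega(p)$, or $p^{O(1)}$, or at least
$2^{-n}p$?

The familiar quantum speedups suggest that it can. Grover search \cite{Gro}
finds a marked point with probability about $T^2/2^n$, and so do $T^2$
classical queries. An $n$-bit string obtained by Fourier sampling \cite{BV}
can simply be guessed. We have not found the general question in the
literature. We show that the answer is no, and we determine the worst case.

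\subsection{The results}

Let $P_Q(C,T)$ be the largest success probability which a learner with $T$
quantum membership queries can guarantee on every concept in $C$. Define
$P_R(C,m)$ in the same way for randomized learners with at most $m$ classical
queries. Logarithms are to base 2. Our first theorem is a simulation.

\begin{theorem}\label{thm:sim}
Let $C$ be a concept class over $\{0,1\}^n$ with $P_Q(C,T)\ge p>0$, where
$T\ge1$. For every $\theta\in[0,1]$,
\[
P_R\Bigl(C,\ 2\,(16T^2/p)^{\theta}\log|C|\Bigr)\ \ge\
\frac p8\; 2^{-(1-\theta)nT}.
\]
\end{theorem}

Under this hypothesis $\log|C|\le nT+1+\log\frac1p$ (Lemma \ref{lem:size}).
At $\theta=1$ the classical learner matches the quantum success probability
up to a constant factor, but its number of queries grows like $1/p$. At
$\theta=0$ the guarantee is no better than a blind guess. Our main theorem
says that this entire tradeoff is optimal.

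Let $T=T(n)$ and $\ell=\ell(n)$ be positive integers and let $p=2^{-\ell}$.
We call the pair $(T,p)$ {\em admissible} if
\[
\log(nT)=o(\ell)\qquad\mbox{and}\qquad \ell\log(nT)=o(n).
\]
For polynomial $T$ this allows every $\ell$ between $\omega(\log n)$ and
$o(n/\log n)$.

\begin{theorem}\label{thm:sep}
Let $(T,p)$ be admissible. For all sufficiently large $n$ there is a concept
class $C_n$ over $\{0,1\}^n$ with $\log|C_n|=(1-o(1))nT$ which has the
following properties.
\begin{enumerate}
\item $P_Q(C_n,T)\ge p$. Both the concepts and the quantum learner have
circuits of size $\poly(n,T)$.
\item $P_R(C_n,p^{-\theta})\le |C_n|^{-(1-\theta)+o(1)}$, uniformly for
$\theta\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
Let $(T,p)$ be admissible and fix $\theta\in[0,1)$. The minimum of
$P_R(C,p^{-\theta})$ over all classes $C$ over $\{0,1\}^n$ with
$P_Q(C,T)\ge p$ is $2^{-(1-\theta\pm o(1))nT}$.
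\end{corollary}

These results locate the point at which the equivalence of \cite{SG} breaks
down. If $T$ and $1/p$ are polynomial in $n$, then polynomially many classical
queries succeed with probability $p/8$. If $p$ is any negligible function and
$K$ is any constant, then there is a class which a polynomial-size quantum
network learns with probability at least $p$, while polynomially many
classical queries succeed with probability less than $2^{-n^K}$. (Apply
Theorem \ref{thm:sep} with $T=\lceil n^K\rceil$ and
$\ell=\lfloor\min\{\log\frac1p,\sqrt n\}\rfloor$.) No computational
assumption is involved.

Our last theorem combines the two oracles studied in \cite{SG}, membership
queries and quantum examples.

\begin{theorem}\label{thm:ex}
Let $(T,p)$ be admissible and suppose also that $\ell^3\log(nT)=o(n)$. Then
the class $C_n$ of Theorem \ref{thm:sep} can be chosen with two further
properties.
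\begin{enumerate}
\item A network of size $\poly(n,T)$ learns $C_n$ with probability $1-o(1)$
from $T$ quantum membership queries and one copy of the uniform superposition
of the target's positive examples.
\item Suppose that a learner receives $h$ bits of classical advice, depending
arbitrarily on the target, makes at most $p^{-\theta/2}$ quantum membership
queries, and succeeds with probability $2/3$. Then
$h\ge(1-\theta-o(1))\log|C_n|$, uniformly for $\theta\in[0,1]$.
\end{enumerate}
\end{theorem}

For a quantum learner with $\poly(n,T)$ queries, then, classical advice can
replace this one $n$-qubit example only if it is essentially as long as the
name of the target. Here $T$ may be as large as $2^{n^{1/5}}$.

The idea behind the construction is as follows. Each concept vanishes outside
a set of ``heavy'' points of density about $p$, and finding some heavy points
is of almost no help in finding others. A classical learner therefore has to
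be lucky about $nT/\ell$ separate times. The quantum learner has to be lucky
only once. A superposition of the heavy points in one block of the domain can
be moved to any other block by a unitary which does not depend on the target,
and this superposition survives the queries which are made with it.

\subsection{Organization}

Section \ref{sec:prelim} gives definitions and the standard facts which we
use. We prove Theorem \ref{thm:sim} in Section \ref{sec:sim}. In Section
\ref{sec:sep} we prove Theorem \ref{thm:sep} and Corollary \ref{cor:exp} and
discuss related work. Section \ref{sec:ex} contains the proof of Theorem
\ref{thm:ex}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exact Learning with a Given Success Probability}

A {\em concept} is a function $c:\{0,1\}^n\to\{0,1\}$, and a {\em concept
class} is a nonempty set of concepts. A point $x$ with $c(x)=1$ is a {\em
positive example} of $c$. A classical membership query \cite{Ang} returns
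$c(x)$ for a point $x$ of the learner's choice. A quantum membership query is
the unitary $|x,\beta\ra\mapsto|x,\beta\oplus c(x)\ra$. When the last qubit is
$(|0\ra-|1\ra)/\sqrt2$, it acts as the {\em phase query}
$|x\ra\mapsto(-1)^{c(x)}|x\ra$. A quantum learner alternates queries with
unitaries which do not depend on $c$, and measures at the end.

A learner {\em succeeds} on $c$ if it outputs a Boolean circuit which computes
$c$. Its success probability on $C$ is the minimum over $c\in C$ of the
probability of this event. Query bounds hold on every run, and our lower
bounds place no limit on computation.

A quantum example for a distribution ${\cal D}$ is the state
$\sum_x\sqrt{{\cal D}(x)}\,|x,c(x)\ra$ \cite{BJ}. In Theorem \ref{thm:ex} the
distribution ${\cal D}$ is uniform on the positive examples.

\subsection{Codes and Sums of Random Signs}

Let $\F$ be the field with $2^s$ elements, let $\Tr:\F\to\F_2$ be the trace,
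and let $L=|\F^*|=2^s-1$. The {\em syndrome} of a set $E\subseteq\F^*$ is the
vector $\bigl(\sum_{\alpha\in E}\alpha^{2j-1}\bigr)_{j=1}^{t}\in\F^t$. The
first fact below says that binary BCH codes correct $t$ errors
(\cite{MS}, Chapter 9). The second is Weil's bound (\cite{LN}, Theorem 5.38).

\begin{fact}\label{fact:bch}
Let $2t<L$. Distinct sets $E\subseteq\F^*$ of size at most $t$ have distinct
syndromes. Given a vector in $\F^t$, one can find such a set with that
syndrome, or report that there is none, in time $\poly(L)$.
\end{fact}

\begin{fact}\label{fact:weil}
If $f\in\F[X]$ has odd degree $d$, then
$\bigl|\sum_{\alpha\in\F}(-1)^{\Tr f(\alpha)}\bigr|\le(d-1)2^{s/2}$.
\end{fact}

We write $\w$ for the sum of $L$ independent uniform signs divided by
$\sqrt L$, and we put $\rho(\tau)=\Pr[\w>\tau]$. The next fact collects
Hoeffding's inequality, the comparison with Gaussian moments, and the large
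deviation form of the de Moivre--Laplace theorem (\cite{Fel}, Section VII.6).

\begin{fact}\label{fact:tail}
{\rm (a)} If $z$ is uniform in $\{\pm1\}^L$, $r\in\mathbb{R}^L$ and $\tau>0$,
then $\Pr[\la z,r\ra\ge\tau]\le\exp(-\tau^2/(2\|r\|^2))$.

{\rm (b)} $\E[\w^{2t}]\le1\cdot3\cdots(2t-1)\le t^t$.

{\rm (c)} If $\tau\to\infty$ and $\tau^3/\sqrt L\to0$, then
$\rho(\tau)=(1+o(1))\,e^{-\tau^2/2}/(\tau\sqrt{2\pi})$.
\end{fact}

\section{Classical Simulation of a Quantum Learner}\label{sec:sim}

Throughout this section we fix a $T$-query quantum learner which succeeds with
probability at least $p$ on $C$. Let $|\Psi^c\ra$ be its final state with
oracle $c$. Let $M_c$ project onto the basis states on which it outputs a
circuit for $c$. The projections $M_c$ are mutually orthogonal.

\subsection{Two Necessary Conditions for Quantum Learning}

The equivalence in \cite{SG} rests on one bound involving the size of $C$ and
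one involving the similarity of its concepts. We need both with explicit
dependence on $p$. The first is due to Farhi et al.\ \cite{FGGS}.

\begin{lemma}\label{lem:size}
$|C|\le2^{nT+1}/p$.
\end{lemma}
\begin{proof}
The amplitudes of $|\Psi^c\ra$ are multilinear polynomials of degree at most
$T$ in the $2^n$ values of $c$ \cite{BBC}. Hence all final states lie in a
subspace of dimension at most $\sum_{i\le T}\binom{2^n}{i}\le2^{nT+1}$. If
$\Lambda$ projects onto this subspace, then
$p|C|\le\sum_c\la\Psi^c|M_c|\Psi^c\ra\le\sum_c{\rm tr}(M_c\Lambda)
\le{\rm tr}\,\Lambda$.
\end{proof}

For a nonempty set $C'\subseteq C$ let
\[
\gamma^{C'}=\max_{x}\ \min_{\beta\in\{0,1\}}\
\frac{|\{c\in C':c(x)=\beta\}|}{|C'|}.
\]
The second bound follows from the hybrid argument of \cite{BBBV}, applied as
in \cite{SG}.

\begin{lemma}\label{lem:split}
If $C'\subseteq C$ and $|C'|\ge4/p$, then $\gamma^{C'}\ge p/(16T^2)$.
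\end{lemma}
\begin{proof}
Let $\hat c$ be the pointwise majority of $C'$. In the run with oracle
$\hat c$, let $q_i(c)$ be the squared norm of the part of the state whose
$i$-th query is to a point where $c$ and $\hat c$ differ. Replacing the oracle
one query at a time gives
$\|\Psi^c-\Psi^{\hat c}\|\le2\sum_i\sqrt{q_i(c)}$. Thus for every $c\in C'$,
\[
\sqrt p\ \le\ \|M_c\Psi^c\|\ \le\
\|M_c\Psi^{\hat c}\|+2\sum_{i=1}^T\sqrt{q_i(c)}.
\]
For uniform $c\in C'$ the mean of $\|M_c\Psi^{\hat c}\|^2$ is at most
$1/|C'|\le p/4$, and the mean of each $q_i(c)$ is at most $\gamma^{C'}$.
Minkowski's inequality now gives
$\sqrt p\le\sqrt p/2+2T\sqrt{\gamma^{C'}}$.
\end{proof}

\subsection{The Classical Learner}

The classical learner follows the greedy decision tree, but skips most of the
queries whose answers are easy to predict.

\medskip
\begin{proofof}{Theorem \ref{thm:sim}}
Put $\gamma=p/(16T^2)$. We build a binary tree whose nodes are subsets of $C$
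and whose root is $C$. A node $C'$ is a leaf if $|C'|<4/p$. Otherwise we split
it according to the value at a point which attains $\delta=\gamma^{C'}$. This
gives a {\em minority child} of size $\delta|C'|$ and a {\em majority child}
of size $(1-\delta)|C'|$, with ties broken in a fixed way. By Lemma
\ref{lem:split} we have $\gamma\le\delta\le1/2$.

The learner walks down from the root. At a node with parameter $\delta$ it
tosses a coin which comes up heads with probability $\delta^{1-\theta}$. On
heads it makes the query and follows the answer. On tails it moves to the
majority child without a query. At a leaf it outputs a uniformly random member
of the leaf. It gives up rather than exceed $2\gamma^{-\theta}\log|C|$
queries.

Let $C^*$ be the leaf which contains the target. Let $\delta_i$, $i\in I$, be
the parameters of the nodes where the path to $C^*$ takes the minority child.
Let $\delta_j$, $j\in J$, be those of the other internal nodes on the path.
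Then
\begin{equation}\label{eq:path}
\prod_{i\in I}\delta_i\prod_{j\in J}(1-\delta_j)=\frac{|C^*|}{|C|}.
\end{equation}
Imagine that all coins are tossed in advance, and let ${\cal E}$ be the event
that the coins indexed by $I$ are all heads. By (\ref{eq:path}),
$\Pr[{\cal E}]\ge(|C^*|/|C|)^{1-\theta}$. Conditioned on ${\cal E}$, the walk
without a query limit reaches $C^*$, and its expected number of queries is
\[
|I|+\sum_{j\in J}\delta_j^{1-\theta}\ \le\
\gamma^{-\theta}\Bigl(\sum_{i\in I}\log\frac1{\delta_i}
+\sum_{j\in J}\log\frac1{1-\delta_j}\Bigr)\ \le\ \gamma^{-\theta}\log|C|.
\]
By Markov's inequality it stays within the limit with conditional probability
at least $1/2$. The learner therefore succeeds with probability at least
\[
\frac12\Bigl(\frac{|C^*|}{|C|}\Bigr)^{1-\theta}\frac1{|C^*|}
\ \ge\ \frac12\Bigl(\frac p4\Bigr)^{\theta}|C|^{-(1-\theta)}
\ \ge\ \frac p8\,2^{-(1-\theta)nT},
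\]
where the last step uses Lemma \ref{lem:size}.
\end{proofof}

\section{The Simulation is Optimal}\label{sec:sep}

From now on $(T,p)$ is admissible and $n$ is sufficiently large. All $o(1)$
terms are uniform over concepts and over $\theta$.

\subsection{The Concept Class}\label{sec:class}

\paragraph{Parameters.}
Let $s$ be the least integer with $L=2^s-1\ge(nT)^6$, so that
$s=O(\log(nT))$. Fix $\eta=\eta(n)>0$ such that
\begin{equation}\label{eq:eta}
\eta^2=o(\ell)\qquad\mbox{and}\qquad \ell^2s/\eta^2=o(n).
\end{equation}
Since $\ell s=o(n)$, one such choice is $\eta=\sqrt\ell\,(\ell s/n)^{1/4}$.
Put
\[
t=\Bigl\lceil\frac{2000\,\ell^2}{\eta^2}\Bigr\rceil,\qquad
\lambda=\sqrt{2\ln\frac1{\ell p}}-2\eta,\qquad
k=n-st-\lceil\log T\rceil,\qquad b=kT.
\]
Then $st=o(n)$, $2\ell\le t<L/2$, $b=(1-o(1))nT$ and
$\lambda^2/2=(1-o(1))\,\ell\ln2$. By Fact \ref{fact:tail}(c),
\begin{equation}\label{eq:rho}
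\rho_0:=\rho(\lambda+2\eta)=\Theta(\sqrt\ell\,p).
\end{equation}

\paragraph{Heavy points.}
Fix a basis of $\F$ over $\F_2$. Given $x\in\{0,1\}^n$, pad it with zeros and
read it as $\lceil n/s\rceil$ field elements $x_1,x_2,\dots$. Define a sign
vector $\phi_x\in\{\pm1\}^L$, with coordinates indexed by $\alpha\in\F^*$, by
\[
\phi_x(\alpha)=(-1)^{\Tr\left(\sum_jx_j\alpha^{2j-1}\right)}.
\]
Note that $\phi_{x\oplus x'}$ is the coordinatewise product of $\phi_x$ and
$\phi_{x'}$. If $x\ne x'$, then the polynomial belonging to $x\oplus x'$ has
odd degree at most $n+1$. Hence by Fact \ref{fact:weil},
\begin{equation}\label{eq:orth}
|\la\phi_x,\phi_{x'}\ra|\le n\sqrt{L+1}+1\le2n\sqrt L.
\end{equation}
For $z\in\{\pm1\}^L$ put $w_z(x)=\la z,\phi_x\ra/\sqrt L$. We say that $x$ is
{\em heavy for $z$} if $w_z(x)>\lambda$.

\paragraph{Concepts.}
Write a point as $x=(\xi,y,u)$, where $\xi$ consists of the first $st$ bits,
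$y$ of the next $\lceil\log T\rceil$ bits, and $u$ of the last $k$ bits. The
points with a given value of $\zeta=(y,u)$ form {\em block $\zeta$}. We read
$y$ as a nonnegative integer.

A {\em key} is a nonzero string $a=(a_0,\dots,a_{T-1})\in\{0,1\}^b$ with
$a_y\in\{0,1\}^k$. For $y\ge T$ we set $a_y=0$. Lemma \ref{lem:share} below
assigns a vector $z(a)\in\{\pm1\}^L$ to each key. We define
\[
c_a(\xi,y,u)=
\begin{cases}
a_y\cdot u \bmod 2&\mbox{if $(\xi,y,u)$ is heavy for $z(a)$,}\\
0&\mbox{otherwise,}
\end{cases}
\]
and we let $C_n$ be the set of all the $c_a$.

\subsection{A Lower Bound on Classical Learning}

\begin{lemma}\label{lem:share}
There are an integer $v=(1+o(1))b/\ell$ and a map $a\mapsto z(a)$, computed by
a circuit of size $\poly(n,T)$, such that any $v$ distinct points are
simultaneously heavy for $z(a)$ for at most $nv$ keys $a$.
\end{lemma}
\begin{proof}
Let $\ell'=\lambda^2/((2+4/n)\ln2)=(1-o(1))\ell$ and
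$v=\lceil(b+1)/\ell'\rceil$. Since $\ell\to\infty$ and $b/\ell\to\infty$, we
have $v=(1+o(1))b/\ell$ and $v\le nT$. Let $S$ be a set of $v$ points and let
$r=\sum_{x\in S}\phi_x$. By (\ref{eq:orth}),
\[
\|r\|^2\le vL+2nv^2\sqrt L\le(1+2/n)\,vL.
\]
If all points of $S$ are heavy for $z$, then $\la z,r\ra\ge v\lambda\sqrt L$.
For uniform $z$, Fact \ref{fact:tail}(a) bounds the probability of this event
by $\exp(-v\lambda^2/(2+4/n))=2^{-v\ell'}\le2^{-b-1}$.

Let $B=nv+1$. Since $b\le L$, we may regard keys as distinct elements of the
field with $2^L$ elements. Let $z(a)$ be the value at $a$ of a uniformly
random polynomial of degree less than $B$ over that field, read as a sign
vector. The vectors $z(a)$ are uniform and $B$-wise independent. Take a union
bound over $S$ and over sets of $B$ keys. The probability that the conclusion
fails is at most
\[
2^{nv}\cdot2^{bB}\cdot2^{-(b+1)B}=1/2.
\]
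We fix a polynomial for which it holds. This polynomial can be evaluated by a
circuit of size $\poly(B,L)=\poly(n,T)$.
\end{proof}

It follows that the map $(a,x)\mapsto c_a(x)$ has a circuit of size
$\poly(n,T)$.

\begin{lemma}\label{lem:count}
A deterministic learner which makes at most $m$ classical queries succeeds on
at most $nv(m+1)^v$ concepts of $C_n$.
\end{lemma}
\begin{proof}
We may assume that the learner never repeats a query. Cut off each run when it
has received $v$ positive answers. The truncated run is determined by the set
of times at which the answer was 1, so there are at most $(m+1)^v$ truncated
runs. A run with fewer than $v$ positive answers is complete, and its output
is correct for at most one concept. A run with $v$ positive answers has found
$v$ heavy points. By Lemma \ref{lem:share} it is consistent with at most $nv$
concepts.
\end{proof}

\subsection{Moving a State between Blocks}\label{sec:move}

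The quantum learner keeps one register of $st$ qubits, with basis states
$|\xi\ra$, for the whole computation. Let $|+\ra$ denote the uniform
superposition on this register. For $E\subseteq\F^*$ with $|E|\le t$ define
\[
\chi_E(x)=\prod_{\alpha\in E}\phi_x(\alpha),\qquad
|\chi_E\ra=2^{-st/2}\sum_\xi\chi_E(\xi,0)\,|\xi\ra .
\]
We have $\chi_E(\xi,\zeta)=\chi_E(\xi,0)\chi_E(0,\zeta)$. The function
$\chi_E(\cdot,0)$ is the additive character of $\F^t$ indexed by the syndrome
of $E$. By Fact \ref{fact:bch} the states $|\chi_E\ra$ are therefore distinct
members of the Hadamard basis, and $|\chi_\emptyset\ra=|+\ra$.

Let $W_\zeta$ be the unitary which multiplies each $|\chi_E\ra$, $|E|\le t$,
by the sign $\chi_E(0,\zeta)$ and fixes the other Hadamard basis states. It is
Hermitian, it fixes $|+\ra$, and it does not depend on the target. To
implement it, we apply Hadamard gates, convert the result to a syndrome by a
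fixed $\F_2$-linear map, decode $E$, apply the sign, and undo the other steps.
This takes $\poly(n,T)$ gates, also when $\zeta$ is held in a control
register.

Now fix $z\in\{\pm1\}^L$. For $H:\mathbb{R}\to\mathbb{R}$ define the
unnormalized vector
\[
|H\ra_\zeta=2^{-st/2}\sum_\xi H(w_z(\xi,\zeta))\,|\xi\ra,
\]
and write $\|H\|_2=\E[H(\w)^2]^{1/2}$.

\begin{lemma}\label{lem:move}
If $H$ is a polynomial of degree at most $t$, then for every block $\zeta$,
\[
|H\ra_\zeta=W_\zeta|H\ra_0,\qquad
\bigl\||H\ra_\zeta\bigr\|=\|H\|_2,\qquad
\la+|H\ra_\zeta=\E[H(\w)].
\]
\end{lemma}
\begin{proof}
On $\{\pm1\}^L$ the function $\phi\mapsto H(\la z,\phi\ra/\sqrt L)$ has a
multilinear expansion
$\sum_{|E|\le t}\widehat H_E\prod_{\alpha\in E}\phi(\alpha)$. For uniform
$\phi$ the argument of $H$ is distributed as $\w$. Hence
$\widehat H_\emptyset=\E[H(\w)]$ and $\sum_E\widehat H_E^2=\|H\|_2^2$.
Substituting $\phi=\phi_{(\xi,\zeta)}$ gives
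$|H\ra_\zeta=\sum_E\widehat H_E\,\chi_E(0,\zeta)\,|\chi_E\ra$. All three
claims follow because the $|\chi_E\ra$ are orthonormal.
\end{proof}

We would like to apply Lemma \ref{lem:move} to the indicator function of
$w>\lambda$. We use instead a Taylor polynomial of the following smooth step,
which is constructed in Appendix \ref{sec:step}.

\begin{lemma}\label{lem:step}
There is a smooth function $G:\mathbb{R}\to[0,1]$ such that $G(w)\le p^2$ for
$w\le-\eta$, $G(w)\ge1-p^2$ for $w\ge\eta$, and
$|G^{(j)}(w)|\le(8\ell/\eta)^j$ for all $w$ and all $j\ge1$.
\end{lemma}

For real $\mu$ let $G_\mu(w)=G(w-\mu)$, and let $g_\mu$ be the Taylor
polynomial of $G_\mu$ at $0$ of degree $t-1$. By Taylor's theorem,
$|G_\mu(w)-g_\mu(w)|\le|R(w)|$, where $R(w)=(8\ell w/\eta)^t/t!$. By Fact
\ref{fact:tail}(b) and $t!\ge(t/e)^t$,
\[
\|R\|_2\le\Bigl(\frac{8e\ell}{\eta\sqrt t}\Bigr)^t\le2^{-t}\le p^2 .
\]
Since $R$ has degree $t$, Lemma \ref{lem:move} gives the same bound for the
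norm of $|R\ra_\zeta$. Thus for all $\mu$ and $\zeta$,
\begin{equation}\label{eq:taylor}
\|G_\mu-g_\mu\|_2\le p^2\qquad\mbox{and}\qquad
\bigl\||G_\mu\ra_\zeta-|g_\mu\ra_\zeta\bigr\|\le p^2 .
\end{equation}

Let $\Pi_\zeta$ project onto the states $|\xi\ra$ for which $(\xi,\zeta)$ is
heavy for $z$. The next lemma provides a single state which the unitaries
$W_\zeta$ carry onto the heavy points of every block.

\begin{lemma}\label{lem:key}
For every $z$ there is a unit vector $|\psi_z\ra$ such that
$\la+|\psi_z\ra\ge(1-o(1))\sqrt{\rho_0}$ and
$\|(I-\Pi_\zeta)W_\zeta|\psi_z\ra\|\le p$ for every block $\zeta$.
\end{lemma}
\begin{proof}
Let $\mu=\lambda+\eta$ and $A=\E[G_\mu(\w)]$. By Lemma \ref{lem:step} we have
$A\ge(1-p^2)\rho_0$, so $A/p\to\infty$ by (\ref{eq:rho}). Since
$0\le G_\mu\le1$, we have $\|G_\mu\|_2\le\sqrt A$. Hence by
(\ref{eq:taylor}),
\[
2p\ \le\ A-p^2\ \le\ \E[g_\mu(\w)]\ \le\ \|g_\mu\|_2\ \le\ \sqrt A+p^2 .
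\]
Put $|\psi_z\ra=|g_\mu\ra_0/\|g_\mu\|_2$. By Lemma \ref{lem:move} this is a
unit vector, and
\[
\la+|\psi_z\ra\ \ge\ \frac{A-p^2}{\sqrt A+p^2}\ \ge\ (1-o(1))\sqrt{\rho_0}.
\]
At a point $x$ which is not heavy we have $G_\mu(w_z(x))\le p^2$. Thus
$\|(I-\Pi_\zeta)|G_\mu\ra_\zeta\|\le p^2$, and Lemma \ref{lem:move} and
(\ref{eq:taylor}) give
\[
\|(I-\Pi_\zeta)W_\zeta|\psi_z\ra\|
=\frac{\|(I-\Pi_\zeta)|g_\mu\ra_\zeta\|}{\|g_\mu\|_2}
\le\frac{2p^2}{2p}=p .
\]
\end{proof}

In particular $\Pi_\zeta\ne0$, so every block contains a heavy point. The
concept $c_a$ thus has a positive example in block $(y,u)$ exactly when
$a_y\cdot u$ is odd. It follows that every concept has a positive example,
that distinct keys give distinct concepts, and that $|C_n|=2^b-1$.

\subsection{The Quantum Learner}

Besides the register of Section \ref{sec:move}, which we call the main
register, the learner has $T$ output registers of $k$ qubits, initially zero.
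For $y=0,\dots,T-1$ it performs the following round. Here $u$ denotes the
contents of output register $y$ and $\xi$ the contents of the main register.
\begin{enumerate}
\item Apply Hadamard gates to output register $y$.
\item Controlled on $u$, apply $W_{(y,u)}$ to the main register.
\item Make a phase query at $(\xi,y,u)$.
\item Repeat step 2, and then repeat step 1.
\end{enumerate}
At the end it measures the output registers and outputs a circuit for the
concept whose key it has observed (or an arbitrary circuit if it observes
zero). It makes $T$ queries and has size $\poly(n,T)$.

\begin{lemma}\label{lem:learn}
Let the target be $c_a$ and write $|\psi\ra=|\psi_{z(a)}\ra$. If the main
register starts in a unit vector $|\omega\ra$, then the learner observes $a$
with a probability $P$ satisfying $\sqrt P\ge|\la\psi|\omega\ra|-2Tp$.
\end{lemma}
\begin{proof}
Fix $\zeta=(y,u)$. On this block the phase query acts on the main register as
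$O_\zeta=(-1)^{a_y\cdot u}\Pi_\zeta+(I-\Pi_\zeta)$. Since $W_\zeta^2=I$, Lemma
\ref{lem:key} gives
\[
\bigl\|W_\zeta O_\zeta W_\zeta|\psi\ra-(-1)^{a_y\cdot u}|\psi\ra\bigr\|
\le2\,\|(I-\Pi_\zeta)W_\zeta|\psi\ra\|\le2p .
\]
The errors for different $u$ are orthogonal, and Hadamard gates take
$2^{-k/2}\sum_u(-1)^{a_y\cdot u}|u\ra$ to $|a_y\ra$. Round $y$ therefore maps
$|\psi\ra|0^k\ra$ to a vector within $2p$ of $|\psi\ra|a_y\ra$.

Let $V$ be the unitary consisting of all $T$ rounds. Adding the errors gives
$\|V|\psi,0\ra-|\psi,a\ra\|\le2Tp$. Consequently
\[
\sqrt P\ \ge\ |\la\psi,a|V|\omega,0\ra|\ \ge\
|\la\psi,0|V^\dagger V|\omega,0\ra|-2Tp\ =\ |\la\psi|\omega\ra|-2Tp .
\]
\end{proof}

\begin{proofof}{Theorem \ref{thm:sep}}
We have seen that $\log|C_n|=(1-o(1))nT$ and that all circuits have size
$\poly(n,T)$. For part 1, start the main register in $|+\ra$. By Lemma
\ref{lem:key} and (\ref{eq:rho}) we have $\la+|\psi\ra\ge2\sqrt p$. Since
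$\log T=o(\ell)$, we also have $2Tp\le\sqrt p$. Lemma \ref{lem:learn} now
shows that the learner succeeds with probability at least $p$.

For part 2, a randomized learner is a distribution over deterministic
learners. Averaging over a uniform target and using Lemma \ref{lem:count}, we
get
\[
P_R(C_n,p^{-\theta})\ \le\ \frac{nv\,2^{v(\theta\ell+1)}}{2^b-1}
\ =\ 2^{-(1-\theta-o(1))b},
\]
because $v=(1+o(1))b/\ell$ and $\ell\to\infty$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:exp}}
Theorem \ref{thm:sep} gives the upper bound on the minimum. For the lower
bound, note that $p/8=2^{-o(nT)}$. If $\theta=0$, a blind guess suffices by
Lemma \ref{lem:size}. If $\theta>0$, apply Theorem \ref{thm:sim} with any
fixed $\theta'\in[0,\theta)$. By Lemma \ref{lem:size} and admissibility, the
number of queries is at most $p^{-\theta'-o(1)}\le p^{-\theta}$. The success
probability is at least $2^{-(1-\theta'+o(1))nT}$, and $\theta'$ may be taken
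arbitrarily close to $\theta$.
\end{proofof}

\subsection{Discussion}

The randomized separation of Arunachalam, Gilani and Mande \cite{AGM} also
hides information on a sparse set. Their quantum learner prepares a
superposition over that set, Fourier samples it once, and obtains the address
of a table which describes the target. The address has fewer than $n$ bits, so
a classical learner which guesses it and reads the table succeeds with
probability at least $2^{-n}$. Theorem \ref{thm:sep} reaches the exponent $nT$
because the superposition is never measured and serves for all $T$ queries.
Oliveira \cite{Oli} has obtained unconditional separations under a different
relaxation, in which the hypothesis may have large error.

Several of our ingredients come from earlier work. Each round of the learner
is the algorithm of Bernstein and Vazirani \cite{BV}. States whose amplitudes
are low-degree polynomials in the correlation with a codeword, and their
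manipulation by syndrome decoding, are the basis of decoded quantum
interferometry \cite{DQI}. That method is related to Regev's reduction
\cite{Reg} and to the algorithm of Yamakawa and Zhandry \cite{YZ}. In
\cite{DQI} the word $z$ is known and the state is prepared in order to be
measured. Here $z$ is unknown, and we use the fact that the state can be moved
between cosets of a code without knowing $z$. The repeated use of one copy of
a state is familiar from single-copy tomography \cite{FGH}. Smoothing a
threshold and then taking a Taylor polynomial is the technique of
\cite{KNW,DKN} for working with bounded independence.

\section{One Quantum Example versus Classical Advice}\label{sec:ex}

For a classical learner, luck can always be exchanged for short advice. If
$P_R(C,m)\ge p$, then by a union bound some $1+\lfloor(\ln|C|)/p\rfloor$
settings of the coins include a successful one for every concept. Naming such
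a setting takes about $\log\frac1p+\log\log|C|$ bits. Theorem \ref{thm:ex}
shows that the corresponding statement for quantum learners fails as badly as
it can, and that one quantum example does what classical advice cannot.

\medskip
\begin{proofof}{Theorem \ref{thm:ex}}
We now have $\ell^3s=o(n)$. Choose $\eta=\ell^{-1/2}(\ell^3s/n)^{1/4}$. This
satisfies (\ref{eq:eta}), and in addition $\lambda\eta\to0$. By Fact
\ref{fact:tail}(c),
\[
\frac{\rho(\lambda-2\eta)}{\rho_0}
=(1+o(1))\,e^{4\lambda\eta}\,\frac{\lambda+2\eta}{\lambda-2\eta}=1+o(1).
\]

For part 1, let the target be $c_a$ and let $z=z(a)$. We first bound the
density of heavy points in a block. Put $\nu=\lambda-\eta$. Then
$G_\nu(w)\ge1-p^2$ for $w>\lambda$, and $G_\nu(w)\le p^2$ for
$w\le\lambda-2\eta$. Using both parts of (\ref{eq:taylor}) and Lemma
\ref{lem:move}, we obtain
\[
(1-p^2)\,\|\Pi_\zeta|+\ra\|\ \le\ \bigl\||G_\nu\ra_\zeta\bigr\|
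\ \le\ \|G_\nu\|_2+2p^2\ \le\ \sqrt{\rho(\lambda-2\eta)}+3p^2 .
\]
Hence $\|\Pi_\zeta|+\ra\|\le(1+o(1))\sqrt{\rho_0}$ for every block $\zeta$.

The learner measures the block $\zeta$ of its quantum example. In a block
which contains a positive example, the positive examples are exactly the heavy
points. The first $st$ qubits are therefore left in the state
$\Pi_\zeta|+\ra/\|\Pi_\zeta|+\ra\|$. The learner applies $W_\zeta$ and uses
the result $|\omega\ra$ as its main register. Since $W_\zeta$ is Hermitian and
fixes $|+\ra$, Lemma \ref{lem:key} gives
\[
|\la\omega|\psi_z\ra|
=\frac{|\la+|\Pi_\zeta W_\zeta|\psi_z\ra|}{\|\Pi_\zeta|+\ra\|}
\ \ge\ \frac{\la+|\psi_z\ra-p}{\|\Pi_\zeta|+\ra\|}\ \ge\ 1-o(1).
\]
As $Tp\to0$, Lemma \ref{lem:learn} shows that the learner succeeds with
probability $1-o(1)$.

For part 2, some advice string is used for a subclass $C'$ with
$|C'|\ge2^{-h}|C_n|$. Then $P_Q(C',q)\ge2/3$, where
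$q=\lfloor p^{-\theta/2}\rfloor$. Apply Theorem \ref{thm:sim} to $C'$, with
success probability $2/3$ and with its tradeoff parameter equal to 1. This
gives $P_R(C',m)\ge1/12$ for $m=48q^2b$. By averaging, some deterministic
learner with $m$ queries succeeds on at least $|C'|/12$ concepts. Lemma
\ref{lem:count} now yields
\[
h\ \ge\ \log|C_n|-\log(12nv)-v\log(m+1).
\]
Finally, $\log(m+1)\le\theta\ell+O(\log(nT))=(\theta+o(1))\ell$ and
$v=(1+o(1))b/\ell$. Thus $h\ge(1-\theta-o(1))\log|C_n|$.
\end{proofof}

The closest relatives of Theorem \ref{thm:ex} are oracle separations in
complexity theory. Bostanci, Haferkamp, Nirkhe and Zhandry \cite{BHNZ}
separated quantum from classical proofs relative to a classical oracle.
Bostanci, Huang and Vaikuntanathan \cite{BHV} did the same for advice, using
codes. An oracle which releases a secret only when shown a suitable codeword
appears earlier in the work of Li et al.\ \cite{LLPY}. Like ours, the lower
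bounds of \cite{BHNZ,BHV} rest on the difficulty of guessing many points of a
sparse set. It was thus already known that quantum advice can be stronger than
classical advice in the presence of a classical oracle. Theorem \ref{thm:ex}
adds three things: the quantum advice is one ordinary example, it suffices to
identify the entire oracle, and the classical lower bound is within a factor
$1-o(1)$ of the trivial upper bound $\lceil\log|C_n|\rceil$ for learners with
$\poly(n,T)$ queries.

\section{Conclusion and Future Directions}

We have shown that quantum and classical membership queries remain equivalent
when the success probability is inverse polynomial, and that below this level
the worst-case gap is essentially as large as counting permits. Several
questions remain. Our construction needs $\ell\log(nT)=o(n)$, and we do not
know whether Corollary \ref{cor:exp} still holds when this is relaxed to
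$\ell=o(n)$. A related question concerns the size of the reusable state. For
polynomial $T$, the parameters $\ell$ and $\eta$ can be chosen so that
$|\psi_z\ra$ has barely more than $\log^2n$ qubits. On the other hand, a state
of $O(\log n)$ qubits can be replaced by the maximally mixed state at a
polynomial loss in success probability, after which Theorem \ref{thm:sim}
applies. We do not know what happens in between. Finally, it would be
interesting to know whether a comparable gap occurs for a standard concept
class such as DNF formulae.

\appendix

\section{Proof of Lemma \ref{lem:step}}\label{sec:step}

Let $\sigma=\eta/4$ and define
\[
\kappa(w)=\Bigl(\frac{\sin(w/\sigma)}{w/\sigma}\Bigr)^{2\ell},\qquad
Z=\int_{-\infty}^{\infty}\kappa(r)\,dr,\qquad
G(w)=\frac1Z\int_{-\infty}^w\kappa(r)\,dr,
\]
with $\kappa(0)=1$. Since $\kappa$ is even and nonnegative, we have
$0\le G\le1$ and $G(w)+G(-w)=1$. For $|w|\le\sigma/\sqrt\ell$,
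\[
\kappa(w)\ge\Bigl(1-\frac{w^2}{6\sigma^2}\Bigr)^{2\ell}
\ge1-\frac{\ell w^2}{3\sigma^2}\ge\frac12,
\]
so $Z\ge\sigma/\sqrt\ell$. For $w\le-\eta$ it follows that
\[
G(w)\le\frac{\sqrt\ell}{\sigma}\int_{4\sigma}^\infty
\Bigl(\frac\sigma r\Bigr)^{2\ell}dr
=\frac{\sqrt\ell}{2\ell-1}\,4^{1-2\ell}\le4^{-\ell}=p^2 .
\]
By symmetry $G(w)\ge1-p^2$ for $w\ge\eta$.

For the derivatives, observe that $\kappa(w)=\E[e^{iwY}]$, where $Y$ is a sum
of $2\ell$ independent variables, each uniform on $[-1/\sigma,1/\sigma]$.
Since $|Y|\le2\ell/\sigma=8\ell/\eta$, we have
$|\kappa^{(j-1)}(w)|\le(8\ell/\eta)^{j-1}$ for $j\ge1$. Also
$1/Z\le\sqrt\ell/\sigma\le8\ell/\eta$. Hence
$|G^{(j)}(w)|=|\kappa^{(j-1)}(w)|/Z\le(8\ell/\eta)^j$. \qed

\end{document}
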